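# The Storage Capacity of Nearest-Prototype Classifiers and Oblique Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many randomly labeled Gaussian points in $\mathbb R^d$ can be fitted by a nearest-prototype classifier with $K$ prototypes, an oblique decision tree with $K$ leaves, a max-affine classifier with $K$ pieces, and an intersection of $K-1$ halfspaces. For $K\to\infty$ and $d\ge K\ln K$, all four classes have a sharp threshold at $(\frac12+o(1))Kd\log_2\ln K$ points. The best upper bound previously available came from the VC dimension, which is of order $Kd\log K$. The main step is a bound on the Gaussian metric entropy of multiclass linear classifiers, obtained by applying the matrix-tree theorem to the graph of class boundaries. We also show that learning any of the four classes to a fixed accuracy under the Gaussian distribution takes $\Theta(Kd\log\log K)$ examples.

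## 1 Introduction

The storage capacity of a class of classifiers is the number of random examples it can fit without error. In the standard model the inputs $x_1,\dots,x_N$ are independent standard Gaussian vectors in $\mathbb R^d$, the labels are independent fair signs, and $d$ is large. A single halfspace stores two labels per weight (Cover, 1965; Gardner, 1988).

We study this quantity for classifiers that divide space into $K$ convex cells and attach a label to each cell. A nearest-prototype classifier uses the Voronoi cells of $K$ freely placed points. An oblique decision tree cuts space recursively by hyperplanes. A max-affine classifier picks the largest of $K$ affine scores. An intersection of halfspaces is a tree shaped like a path. Each model has about $Kd$ weights.

To our knowledge, even the order of growth of the capacity was open for all of these models. A tree stores $\Omega(1)$ labels per weight, since it can cut the sample into groups of $d$ points and spend one hyperplane on each group. Counting sign patterns gives an upper bound of $O(\log K)$ per weight. That count cannot be improved for arbitrary inputs, because the VC dimension is $\Theta(Kd\log K)$.

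We prove the following for large $K$ and all $d\ge K\ln K$. This range includes the classical limit, in which $d\to\infty$ first.

- All four models store $(\frac12+o(1))\log_2\ln K$ labels per weight. Thus neither of the two bounds above has the right order.
- At scale $\delta$, the Gaussian metric entropy of $K$-class linear classifiers is at most $Kd\ln(C\sqrt{\ln K}/\delta)$, plus a term that does not depend on $d$. The exponent of $\ln K$ is optimal.
- At fixed accuracy, the sample complexity of each model under the Gaussian distribution is $\Theta(Kd\log\log K)$.

| Per weight, for each of the four models | Worst-case inputs | Gaussian inputs (this paper) |
|---|---|---|
| Labels stored | $\Theta(\log K)$ | $(\frac12+o(1))\log_2\ln K$ |
| Metric entropy at a fixed scale | $\Theta(\log K)$ | $\Theta(\log\log K)$ |
| Sample complexity at a fixed accuracy | $\Theta(\log K)$ | $\Theta(\log\log K)$ |

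### 1.1 Related work

Csikós, Mustafa and Kupavskii (2019) proved that intersections of $K$ halfspaces have VC dimension $\Theta(Kd\log K)$ for $d\ge4$. By Lemma 3.1 below, the same order holds for all four of our classes. Earlier bounds for prototypes were given by Crammer et al. (2002) and Gunn and Kuncheva (2019). The lower bounds in this line of work use specially arranged points, so they do not determine the capacity on random inputs.

Baum (1988) and Mitchison and Durbin (1989) gave the basic construction and counting bound for threshold networks. Most later calculations use the non-rigorous replica method. They treat small AND machines (Griniasty and Grossman, 1992) and committee machines (Monasson and Zecchina, 1995; Zavatone-Veth and Pehlevan, 2021; Nishiyama and Ohzeki, 2024). Stojnic (2023) gives rigorous upper bounds for treelike committee machines. Mignacco, Chou and Chung (2024) study linear readouts gated by fixed halfspaces or prototypes. In our models the partition itself is fitted to the labels.

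The closest formula we know is due to Rubin, Monasson and Sompolinsky (2010). Using extreme value heuristics, they predicted a capacity of $\ln\ln K/(2\ln2)$ for the tempotron, a neuron that applies one weight vector in $K$ effective time bins and thresholds the maximum. Our lower bound exploits the same sensitivity of Gaussian maxima.

A polytope with $K$ facets has Gaussian surface area $O(\sqrt{\log K})$, by a result of Nazarov (see Klivans, O'Donnell and Servedio, 2008). This suggests the right answer for intersections of halfspaces. It does not do so for trees or prototypes, whose boundaries can have area of order $K$, as parallel slabs show.

## 2 Definitions and Preliminaries

Write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for the Euclidean norm, and $[K]=\{1,\dots,K\}$. Ties are broken toward the smallest index, and $\operatorname{sign}(0)=1$.

**Linear and max-affine classifiers.** The class $\mathcal L_K$ consists of the maps $h(x)=\arg\max_{k\in[K]}(w_k\cdot x+b_k)$. We write $W$ for the matrix with rows $w_k$. The max-affine class $\mathcal M_K$ consists of the maps $\chi\circ h$ with $h\in\mathcal L_K$ and $\chi:[K]\to\{\pm1\}$.

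**Nearest-prototype classifiers.** A member of $\mathcal N_K$ is given by at most $K$ arbitrary points of $\mathbb R^d$, each labeled by a sign. It returns the label of the nearest one.

**Oblique trees and polytopes.** A member of $\mathcal T_K$ is a binary decision tree with at most $K$ leaves. Each internal node tests the sign of an affine function, and each leaf is labeled by a sign. A member of $\mathcal P_K$ equals $-1$ on an intersection of at most $K-1$ open halfspaces, and $+1$ elsewhere.

For a class $\mathcal F$, let $\operatorname{fit}(\mathcal F,N)$ be the probability that some $f\in\mathcal F$ satisfies $f(x_i)=y_i$ for all $i\le N$. Here $x_i\sim\gamma$ and the uniform signs $y_i$ are all independent. This probability is nonincreasing in $N$.

We say that $\mathcal F$ *essentially contains* $\mathcal F'$ if $\inf_{f\in\mathcal F}\mu(f\ne f')=0$ for every $f'\in\mathcal F'$ and every distribution $\mu$. Taking $\mu$ uniform on a sample shows that $\mathcal F$ then fits every sample that $\mathcal F'$ fits. The term and the next result come from Daniely, Sabato and Shalev-Shwartz (2012, Theorem 3.5).

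**Theorem 2.1.** *$\mathcal L_K$ essentially contains the class of oblique trees with $K$ leaves that output the index of the leaf reached.*

## 3 Main Results

Section 3.1 gives the capacity, and Section 3.2 gives the entropy bounds and their consequence for learning. Throughout, $C$ and $c$ are positive absolute constants whose values may change. The notation $o(1)$ refers to $K\to\infty$, uniformly over $d\ge K\ln K$.

### 3.1 Storage capacity

The first lemma reduces the problem to a lower bound for $\mathcal P_K$ and an upper bound for $\mathcal M_K$.

**Lemma 3.1.** *If $d\ge K$, each of $\mathcal P_K,\mathcal T_K,\mathcal N_K,\mathcal M_K$ essentially contains $\mathcal P_K$ and is essentially contained in $\mathcal M_K$.*

**Theorem 3.2.** *For every $\epsilon\in(0,\frac12)$ there is $K_0$ such that the following holds for all $K\ge K_0$, all $d\ge K\ln K$, and each $\mathcal F\in\{\mathcal P_K,\mathcal T_K,\mathcal N_K,\mathcal M_K\}$.*

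1. *If $N\ge(\frac12+\epsilon)Kd\log_2\ln K$, then $\operatorname{fit}(\mathcal F,N)\le e^{-cd}$.*
2. *If $N\le(\frac12-\epsilon)Kd\log_2\ln K$, then $\operatorname{fit}(\mathcal F,N)\ge1-e^{-cd}$.*

Solving for $K$ gives the size of the smallest model that fits a random sample.

**Corollary 3.3.** *Suppose that $N/d\to\infty$ and $N\le d^2/\ln d$. With probability tending to one, the least number of prototypes that fits the sample and the least number of leaves of an oblique tree that fits it are both*
$$(2+o(1))\,\frac{N}{d\,\log_2\ln(N/d)}.$$

### 3.2 Metric entropy and sample complexity

The distance between two classifiers is $\gamma(f\neq f')$. A $\delta$-cover of a class is a set of classifiers that has a member within distance $\delta$ of each member of the class.

**Theorem 3.4.** *For all $d\ge K\ge2$ and $\delta\in(0,1)$, the class $\mathcal L_K$ has a $\delta$-cover $\mathcal C\subseteq\mathcal L_K$ with*
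$$\ln|\mathcal C|\le Kd\,\ln\frac{C\sqrt{\ln K}}{\delta}+CK^2\ln\frac K\delta .$$

For small fixed $\delta$, polytopes nearly attain the leading term.

**Theorem 3.5.** *Fix $\delta\in(0,\frac12)$ and let $d\ge K\ln K$. Then $\mathcal P_K$ has a subset $\mathcal S$ with pairwise distances greater than $\delta$ and*
$$\ln|\mathcal S|\ge\left(\tfrac12-o(1)\right)\log_2(2-2\delta)\,Kd\ln\ln K.$$

**Corollary 3.6.** *Fix $\epsilon\in(0,\frac14)$. For large $K$ and $d\ge K\ln K$, the number of noiseless examples needed to learn any of the four classes under $\gamma$, to error $\epsilon$ with probability $2/3$, is $\Theta(Kd\ln\ln K)$. The implied constants depend only on $\epsilon$.*

## 4 Proof Techniques

We outline the arguments here and give the full proofs in the appendix.

Rounding all the weights of a classifier to a common precision does not give Theorem 3.4, because some cells may be very thin. We instead adapt the precision to the classifier. Form a graph on the $K$ classes in which the weight $c_{kl}$ measures the boundary between classes $k$ and $l$. The effect of a perturbation $\Delta$ of the weights is controlled by $\sum_{k<l}c_{kl}|\Delta_k-\Delta_l|$.

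The same graph restricts the weights themselves. If $L$ is its Laplacian, the rows of $LW$ are the first moments of the cells, and their norms sum to at most $\sqrt{2\ln K}$. Heavy edges therefore shrink both the set of harmless perturbations and the set of possible weights. We show that the two volumes are governed by the same weighted count of spanning trees, which cancels in their ratio. The first moments are the multiclass form of the parameters of Chow (1961). Laplacians of interface areas also appear in the work of Milman and Neeman (2022) on Gaussian partitions.

A cover under $\gamma$ is not automatically a cover on the sample, since $N$ is well below the VC dimension. We pass between the two using classifiers that abstain near their boundaries. These err with probability $O(K^{-2})$, which is small enough for a counting argument to apply.

For the lower bound we take a random polytope with orthonormal facet normals. A second moment calculation shows that a fit with a small margin exists with probability $e^{-o(N)}$. We amplify this probability by concentration of measure, a strategy due to Frieze (1990). A typical sample is then close to one that can be fitted. Small changes to the facets, together with $o(K)$ new facets, give an exact fit.

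## 5 Implications

On random data, the shape of the model does not affect the leading term of the capacity. The freedom to choose any tree, or any Voronoi diagram with any labeling of its cells, adds only a lower-order amount to what one polytope stores. For the same models, the VC dimension overstates both the capacity and the Gaussian sample complexity by a factor of order $\log K/\log\log K$.

The results have three limitations. They are asymptotic in $K$, and the error terms decay slowly. The lower bound proves that a fit exists but gives no efficient way to find it. Finally, both proofs use the assumption that $K$ is smaller than $d$, and the capacity for $K\gg d$ remains open.

## A Proofs

### A.1 Notation and standard tools

In this appendix, "classifier" means a $K$-class linear classifier. A *partial classifier* is given by affine scores $Z_k(x)$ and margins $\rho_{kl}\ge0$. It outputs $k$ if $Z_k(x)-Z_l(x)>\rho_{kl}$ for all $l\ne k$, and it outputs $*$ if there is no such $k$.

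Any $M$ linear forms in $p$ variables have at most $(8e\max\{1,M/p\})^p$ sign patterns in $\{-,0,+\}^M$ (Pollack and Roy, 1993). Hence the number of labelings of $n$ points of $\mathbb R^D$ by classifiers, or by partial classifiers, is at most
$$\big(8e\max\{1,nK^2/p\}\big)^p,\qquad p=K(D+1)+K^2. \tag{1}$$

The next two lemmas are standard. Their proofs follow Dudley (1978) and Shawe-Taylor, Anthony and Biggs (1993), respectively.

**Lemma A.1.** *Let $D\le2K$ and $\delta\in(0,1)$. Every family of classifiers, or of partial classifiers, on $\mathbb R^D$ contains a $\delta$-cover of itself of size at most $\exp(CK^2\ln(K/\delta))$.*

*Proof.* Suppose that $M\ge2$ members have pairwise distances greater than $\delta$. With positive probability, $n=\lceil2\ln M/\delta\rceil$ random points distinguish every pair. Then (1) gives $M\le(8en)^{4K^2}$, so $\ln M\le CK^2\ln(K/\delta)$. A maximal such set is a cover. ∎

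**Lemma A.2.** *Consider a family of sets, each of measure at most $\mu$, that has at most $\Pi$ traces on any $TN$ points, where $T\ge4$ is an integer. Let $r\ge2\mu TN$ be positive. The probability that some set of the family contains at least $r$ of $N$ random points is at most $2\Pi(4/T)^{r/2}$.*

*Proof.* Draw $(T-1)N$ additional points. If such a set exists, then by Markov's inequality it contains fewer than $r$ additional points with probability at least $1/2$. In that case its trace on the pooled sample has some size $j\ge r$, and at least half of the trace lies in the original sample. Given the pooled sample, a fixed trace has this property with probability at most $2^jT^{-j/2}\le(4/T)^{r/2}$. Sum over the traces. ∎

We also use Nazarov's inequality, in the form proved by Chernozhukov, Chetverikov and Kato (2017).

**Theorem A.3.** *Let $Y$ be a centered Gaussian vector with at most $K$ coordinates, each of variance one. For every $y$ and every $a>0$,*
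$$\Pr(\forall l:\ Y_l\le y_l+a)-\Pr(\forall l:\ Y_l\le y_l)\le a\big(\sqrt{2\ln K}+2\big).$$

*Proof of Lemma 3.1.* Testing the halfspaces one after another gives $\mathcal P_K\subseteq\mathcal T_K$. By Theorem 2.1, $\mathcal M_K$ essentially contains $\mathcal T_K$. Expanding squared distances gives $\mathcal N_K\subseteq\mathcal M_K$. It remains to show that $\mathcal N_K$ essentially contains $\mathcal M_K$.

Let $h\in\mathcal L_K$ and replace $b_k$ by $b_k-k\eta$. For each $x$, once $\eta>0$ is small enough, the maximizer is unique and equals $h(x)$. Next perturb $W$ slightly so that its rows are linearly independent. Under any given distribution, these two changes affect a set of arbitrarily small measure. Now choose $v$ with $w_k\cdot v=-b_k-|w_k|^2/2$ for all $k$, and take the prototypes $z_k=w_k+v$. Then $-|x-z_k|^2/2$ equals $w_k\cdot x+b_k$ plus a term that does not depend on $k$. ∎

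### A.2 The entropy bound

Let $c_{kl}=c_{lk}>0$ be weights on the edges of the complete graph on $[K]$. Let $\tau(c)$ be the sum, over spanning trees, of the product of the edge weights. For $\Delta\in\mathbb R^{K\times d}$ with rows $\Delta_k$, define
$$\|\Delta\|_c=\sum_{k<l}c_{kl}|\Delta_k-\Delta_l|,\qquad (L\Delta)_k=\sum_{l\ne k}c_{kl}(\Delta_k-\Delta_l),\qquad \|\Delta\|_L=\sum_{k<K}|(L\Delta)_k|.$$

**Lemma A.4.** *There are a spanning tree $T$ and numbers $a_e>0$ such that $\prod_{e\in T}a_e\le2^{K-1}\tau(c)$ and, for all $\Delta$,*
$$\|\Delta\|_c\le\sum_{e=\{k,l\}\in T}a_e|\Delta_k-\Delta_l|.$$

*Proof.* We use induction on $K$. The case $K=1$ is trivial, with $\tau=1$. Put $\deg v=\sum_{l\ne v}c_{vl}$. For $u\ne v$, let $c^{vu}$ be the weights obtained by merging $v$ into $u$: delete $v$, and add $c_{vl}$ to $c_{ul}$ for each $l\ne u,v$.

The total weight of the spanning trees that contain $\{v,u\}$ is $c_{vu}\tau(c^{vu})$. Summing over ordered pairs gives
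$$\sum_{v\ne u}\frac{c_{vu}}{\deg v}\cdot(\deg v)\,\tau(c^{vu})=2(K-1)\tau(c).$$
The coefficients $c_{vu}/\deg v$ sum to $K$, so some pair satisfies $(\deg v)\,\tau(c^{vu})\le2\tau(c)$. For this pair, the triangle inequality gives
$$\|\Delta\|_c\le(\deg v)|\Delta_v-\Delta_u|+\|\Delta\|_{c^{vu}}.$$
Apply the induction hypothesis to $c^{vu}$, and add the edge $e=\{v,u\}$ with $a_e=\deg v$. ∎

**Lemma A.5.** *In the space of matrices with $\Delta_K=0$, the set $\{\|\Delta\|_L\le R\}$ can be covered by $(4+4R/\delta)^{(K-1)d}$ balls of radius $\delta$ in the norm $\|\cdot\|_c$.*

*Proof.* The space has dimension $D=(K-1)d$. Put $I=\int_{\mathbb R^d}e^{-|z|}\,dz$. By the matrix-tree theorem, the linear map $\Delta\mapsto((L\Delta)_k)_{k<K}$ has determinant $\tau(c)^d$. Therefore
$$\int e^{-\|\Delta\|_L}\,d\Delta=\tau(c)^{-d}I^{K-1}.$$
The map from $\Delta$ to its differences along a spanning tree has determinant $\pm1$. Lemma A.4 then gives
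$$\int e^{-\|\Delta\|_c}\,d\Delta\ge I^{K-1}\prod_e a_e^{-d}\ge2^{-D}\tau(c)^{-d}I^{K-1}.$$
For any norm, such an integral equals $D!$ times the volume of the unit ball. So the two unit balls satisfy $\operatorname{vol}B_L\le2^D\operatorname{vol}B_c$.

Take a maximal subset of $RB_L$ with pairwise $\|\cdot\|_c$-distances greater than $\delta$. The translates of $\frac\delta2B_c$ by its points are disjoint. They lie in $(R+\delta)B_L$, because $\|\Delta\|_L\le2\|\Delta\|_c$. Comparing volumes bounds their number by $(4(R+\delta)/\delta)^D$. ∎

Every classifier on $\mathbb R^d$ has the form $g(Ux)$, where $U\in\mathbb R^{K\times d}$ has orthonormal rows and $g(z)=\arg\max_k(Az+b)_k$ is a classifier on $\mathbb R^K$. We call $g$ a *profile*. By the perturbation in the proof of Lemma 3.1, profiles in which $A$ has distinct rows are dense. Hence Lemma A.1 gives a $\delta$-cover $\mathcal G_\delta$ of all profiles whose members have distinct rows. Replacing $g$ by its nearest member of $\mathcal G_\delta$ moves $g(Ux)$ by distance at most $\delta$.

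Fix a profile with distinct rows and a tolerance $\eta>0$. For every $U$, with $W=AU$, the score vector $Z=Wx+b$ has the law $N(b,G)$, where $G=AA^\top$. Its maximizer is almost surely unique. Let $p_k(Z)=e^{Z_k}/\sum_le^{Z_l}$. Multiplying $(A,b)$ by a large constant leaves $g$ unchanged, so we may assume that $\mathbb E[1-\max_kp_k(Z)]\le\eta$. Define
$$c_{kl}=\mathbb E\,[p_k(Z)p_l(Z)].$$
These weights are positive, and they do not depend on $U$.

**Lemma A.6.** *For each $\delta\in(0,1)$ there is a family of at most $(C\sqrt{\ln K}/\delta)^{Kd}$ subspaces of $\mathbb R^d$, each of dimension at most $K$, with the following property. For every $U$, some $V$ in the family satisfies*
$$\sum_{k<l}c_{kl}\operatorname{dist}(w_k-w_l,V)\le\delta,\qquad\text{where }W=AU.$$

*Proof.* Gaussian integration by parts gives
$$\mathbb E[x\,p_k(Z)]=\mathbb E[\nabla_xp_k(Z)]=\sum_{l\ne k}c_{kl}(w_k-w_l)=(LW)_k.$$
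Choose unit vectors $\theta_k$ with $\theta_k\cdot(LW)_k=|(LW)_k|$. Then
$$\sum_k|(LW)_k|=\mathbb E\sum_kp_k(Z)\,\theta_k\cdot x\le\mathbb E\max_k\theta_k\cdot x\le\sqrt{2\ln K}.$$
Subtracting $w_K$ from every row of $W$ changes neither $LW$ nor the differences $w_k-w_l$. So Lemma A.5, with $R=\sqrt{2\ln K}$, provides a center $W^\circ$ with $\|W-W^\circ\|_c\le\delta$. Let $V$ be the row space of $W^\circ$. ∎

The next lemma uses the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986).

**Lemma A.7.** *Let $0\preceq\Gamma\preceq G$. Let $M\sim N(b,G-\Gamma)$ and $\xi,\xi'\sim N(0,\Gamma)$ be independent, and let $s_{kl}$ be the standard deviation of $\xi_k-\xi_l$. Then*
$$\Pr\big(\arg\max(M+\xi)\ne\arg\max(M+\xi')\big)\le2\eta+2\sum_{k<l}c_{kl}s_{kl}.$$

*Proof.* Let $Z^\theta=M+\xi\cos\theta+\xi'\sin\theta$. For each $\theta$ this vector has the law $N(b,G)$, and its derivative $\dot Z^\theta\sim N(0,\Gamma)$ is independent of it. The indicator that $Z^0$ and $Z^{\pi/2}$ have different maximizers is at most
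$$\big(1-\max_kp_k(Z^0)\big)+\big(1-\max_kp_k(Z^{\pi/2})\big)+\tfrac12\sum_k\big|p_k(Z^0)-p_k(Z^{\pi/2})\big|.$$
Each of the first two terms has expectation at most $\eta$. Since $\frac{d}{d\theta}p_k=\sum_lp_kp_l(\dot Z_k-\dot Z_l)$, the third term is at most
$$\int_0^{\pi/2}\sum_{k<l}p_k(Z^\theta)p_l(Z^\theta)\,|\dot Z^\theta_k-\dot Z^\theta_l|\,d\theta.$$
By independence, this has expectation $\sqrt{\pi/2}\sum_{k<l}c_{kl}s_{kl}$. ∎

*Proof of Theorem 3.4.* Put $\delta'=\delta/6$. At a cost of $\delta'$ in distance, assume that $h(x)=g(Ux)$ with $g\in\mathcal G_{\delta'}$. Use the tolerance $\eta=\delta'$, and take $V$ from Lemma A.6 with parameter $\delta'$. Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$.

Apply Lemma A.7 with $\Gamma=WQW^\top$, for which $s_{kl}=\operatorname{dist}(w_k-w_l,V)$. For independent $x,x'\sim\gamma$ it gives
$$\Pr\big(h(x)\ne h(Px+Qx')\big)\le4\delta'.$$
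So for some fixed $x'$, the classifier $x\mapsto h(Px+Qx')$ is within $4\delta'$ of $h$. It is a classifier on $V$, and hence lies within $\delta'$ of a member of a fixed cover given by Lemma A.1. The total distance is at most $6\delta'=\delta$. Multiplying the numbers of choices of $g$, of $V$, and of the last classifier gives the stated bound. ∎

### A.3 The upper bound on the capacity

**Lemma A.8.** *For large $K$ and $d\ge K\ln K$ there is a family $\mathcal B$ of partial classifiers with $\ln|\mathcal B|\le CKd\ln\ln K$ such that every $h\in\mathcal L_K$ has an $f\in\mathcal B$ with*
$$\gamma(f=*)\le\frac C{\ln K},\qquad \gamma\big(f\notin\{h,*\}\big)\le\frac3{K^2}. \tag{2}$$

*Proof.* At a cost of $K^{-2}$, assume that $h(x)=g(Ux)$ with $g\in\mathcal G_{K^{-2}}$. Put $\eta=1/\ln K$ and $\lambda=\ln^2K$. Take $V_1$ from Lemma A.6 with parameter $\lambda^{-2}$.

The unit ball of the operator norm on $\mathbb R^{K\times d}$ has a $\lambda^{-1}$-net of size at most $(3\lambda)^{Kd}$. Choose $U_0$ in this net within $\lambda^{-1}$ of $U$. Let $V$ be the sum of $V_1$ and the row space of $U_0$, so that $\dim V\le2K$. Let $P$ project onto $V$, and put $Q=I-P$.

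Write $Z=M+\xi$, where $M=WPx+b$ and $\xi=WQx$. Put $\Gamma=WQW^\top$ and $s_{kl}=|Q(w_k-w_l)|$. Since $\|UQ\|=\|(U-U_0)Q\|\le\lambda^{-1}$, we have
$$\lambda^2\Gamma\preceq G,\qquad\sum_{k<l}c_{kl}s_{kl}\le\lambda^{-2}. \tag{3}$$

Let $f_0$ be the partial classifier with scores $M$ and margins $\rho_{kl}=3\sqrt{\ln K}\,s_{kl}$. By the Gaussian tail bound, the event
$$E_1=\{|\xi_k-\xi_l|\le\rho_{kl}\text{ for all }k,l\}$$
has probability at least $1-K^{-2}$. On $E_1$ we have $f_0(x)\in\{h(x),*\}$. Moreover, $f_0(x)\ne*$ on $E_1\cap E_2$, where
$$E_2=\{\text{some }k\text{ has }Z_k-Z_l>2\rho_{kl}\text{ for all }l\ne k\}.$$

The probability of $E_2$ depends only on the law of $Z$. By (3) we may represent $Z$ as $M'+\zeta$, with $\zeta\sim N(0,\lambda^2\Gamma)$ independent of $M'$. Let $\zeta'$ be an independent copy of $\zeta$, and let $k=\arg\max(M'+\zeta')$. By Lemma A.7 and (3), $k$ is the unique maximizer of $Z$ except with probability $2\eta+2/\lambda$.

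Now condition on $M'$ and $\zeta'$, which fixes $k$. Apply Theorem A.3 to the variables $(\zeta_l-\zeta_k)/(\lambda s_{kl})$ for which $s_{kl}>0$. The other indices have $\rho_{kl}=0$ and impose no additional condition. The probability that $k$ is the unique maximizer of $Z$ while $E_2$ fails is at most
$$\frac{6\sqrt{\ln K}}{\lambda}\big(\sqrt{2\ln K}+2\big).$$
Altogether, $\gamma(f_0=*)\le C/\ln K$.

Finally, replace $f_0$ by a member $f$ of a fixed $K^{-2}$-cover of the partial classifiers on $V$. This gives (2). The choices of $V_1$ and $U_0$ contribute $CKd\ln\ln K$ to $\ln|\mathcal B|$. By Lemma A.1, the choices of $g$ and $f$ contribute $CK^2\ln K\le CKd$. ∎

*Proof of Theorem 3.2, part 1.* By Lemma 3.1 and monotonicity, it suffices to treat $\mathcal M_K$ with $N=\lceil(\frac12+\epsilon)Kd\log_2\ln K\rceil$. Let $H$ be the binary entropy function, and fix $\beta\in(0,\frac14)$ such that
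$$(1-H(2\beta))\left(\tfrac12+\epsilon\right)\ge\tfrac12+\tfrac\epsilon2.$$
Put $\delta=1/\ln\ln K$. The cover $\mathcal C$ of Theorem 3.4 satisfies $\log_2|\mathcal C|\le(\frac12+o(1))Kd\log_2\ln K$.

Discard the members of $\mathcal B$ that satisfy (2) for no $h$. For each remaining $f$, fix $f'\in\mathcal C$ with $\gamma(f\ne f')\le2\delta$. This is possible for large $K$ by (2). Since $|\mathcal B|\le e^{CN}$ and $\delta\to0$, the probability that some pair $f,f'$ disagrees on at least $\beta N$ sample points is at most
$$e^{CN}2^N(2\delta)^{\beta N}\le e^{-N}.$$

Next consider the sets $\{f\notin\{h,*\}\}$, over all pairs $(f,h)$ satisfying (2). By (1) and the bound on $|\mathcal B|$, they have at most $K^{CKd}$ traces on $KN$ points. Apply Lemma A.2 with $T=K$, $\mu=3K^{-2}$ and $r=C'Kd$, for a large enough absolute constant $C'$. Except with probability $e^{-Kd}$, each of these sets contains at most $C'Kd\le\beta N$ sample points.

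If $h(x)\ne f'(x)$, then either $f(x)\ne f'(x)$ or $f(x)\notin\{h(x),*\}$. So outside the two exceptional events, every $h\in\mathcal L_K$ agrees with a member of $\mathcal C$ on all but $2\beta N$ sample points. The class $\mathcal M_K$ then realizes at most $2^K|\mathcal C|\,2^{H(2\beta)N}$ labelings of the sample. The labels are uniform and independent of the inputs, so
$$\operatorname{fit}(\mathcal M_K,N)\le e^{-N}+e^{-Kd}+2^K|\mathcal C|\,2^{-(1-H(2\beta))N}\le e^{-d}$$
for large $K$. ∎

### A.4 Random polytopes

In the rest of the appendix $m$ is large and $d\ge m\ln m$. A *frame* is an orthonormal tuple $W=(w_1,\dots,w_m)$ in $\mathbb R^d$. Define
$$A_W(t)=\{x:\ w_k\cdot x\le t\text{ for all }k\}.$$
Let $\varphi$ and $\bar\Phi$ be the density and upper tail of the standard normal law. Then $\gamma(A_W(t))=(1-\bar\Phi(t))^m$.

For two frames $W,W'$, let $V_k=\operatorname{span}(w_1,\dots,w_m,w'_1,\dots,w'_k)$, and let $u_k$ be the projection of $w'_k$ onto $V_{k-1}$. Put $\sigma=\ln\ln m/\sqrt{\ln m}$. Call the index $k$ *aligned* if $|w'_k-u_k|<\sigma$, and let $j(W,W')$ be the number of aligned indices.

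**Lemma A.9.** *If $W$ is fixed and $W'$ is a uniformly random frame, then $j(W,W')$ is stochastically dominated by $\operatorname{Bin}(m,p_0)$, where*
$$p_0=2^{d/2}\sigma^{d-2m}=\exp\big(-(\tfrac12-o(1))\,d\ln\ln m\big).$$

*Proof.* Given its predecessors, $w'_k$ is uniform on the unit sphere of a space of dimension $D=d-k+1$. This space contains $V_{k-1}^\perp$, which has dimension at least $D-m$. So $|w'_k-u_k|^2$ stochastically dominates a variable $B\sim\operatorname{Beta}(a,b)$ with $a=(D-m)/2$ and $b=m/2$. The density of $B$ is proportional to $z^{a-1}(1-z)^{b-1}$, and hence
$$\Pr(B<\sigma^2)\le\frac{\int_0^{\sigma^2}z^{a-1}\,dz}{2^{-b}\int_0^{1/2}z^{a-1}\,dz}=2^{a+b}\sigma^{2a}\le p_0.$$
Thus each index is aligned with conditional probability at most $p_0$. ∎

**Lemma A.10.** *Suppose that $q=\bar\Phi(t)\in[\frac1{2m},\frac1m]$. For any two frames, with $A=A_W(t)$, $A'=A_{W'}(t)$ and $j=j(W,W')$,*
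$$\gamma(A\cap A')\le\gamma(A)^2e^{qj}+(\ln m)^{-8}.$$

*Proof.* Let $J$ be the set of indices that are not aligned. Reveal the projections of $x\sim\gamma$ onto $V_0,V_1,\dots$ in turn. Let $I_k$ be the indicator of $w'_k\cdot x>t$, and let $\pi_k$ be its conditional expectation given the projection onto $V_{k-1}$. Put $\Lambda=\sum_{k\in J}\pi_k$, so that $\mathbb E\Lambda=q(m-j)$.

The event $A$ is determined at the first step. Each factor $(1-I_k)e^{\pi_k}$ has conditional expectation $(1-\pi_k)e^{\pi_k}\le1$. Multiplying these factors over $k\in J$ gives $\mathbb E[1_{A\cap A'}e^\Lambda]\le\gamma(A)$. Using $1\le e^z+|z|$ with $z=\Lambda-\mathbb E\Lambda$, we obtain
$$\gamma(A\cap A')\le\gamma(A)e^{-q(m-j)}+\sqrt{\operatorname{Var}\Lambda}. \tag{4}$$

To bound the variance, let $Y,Y'$ be standard normals with correlation $r$, and let $\Psi(r)$ be the covariance of $1_{Y>t}$ and $1_{Y'>t}$. The Hermite expansion gives $\Psi(r)=\sum_{i\ge1}\psi_ir^i$, with $\psi_i\ge0$ and $\psi_1=\varphi(t)^2$. Since $\pi_k$ is the probability that $u_k\cdot x$ plus independent normal noise of variance $1-|u_k|^2$ exceeds $t$, we have $\operatorname{Cov}(\pi_k,\pi_l)=\Psi(u_k\cdot u_l)$.

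For $l\ge k$ we have $u_k\in V_{l-1}$, and so $u_k\cdot u_l=u_k\cdot w'_l$. Put $r_0=\sqrt{1-\sigma^2}$. For $k\in J$, Bessel's inequality gives
$$\sum_{l\ge k}(u_k\cdot u_l)^2\le|u_k|^2\le r_0^2.$$
Hence $\sum_{l\ge k}|u_k\cdot u_l|^i$ is at most $\sqrt m$ for $i=1$, and at most $r_0^i$ for $i\ge2$. It follows that
$$\operatorname{Var}\Lambda\le2m\big(\sqrt m\,\varphi(t)^2+\Psi(r_0)\big).$$

Here $t^2=(2+o(1))\ln m$ and $\varphi(t)\le(t+1)q$. Also, $Y,Y'>t$ implies $Y+Y'>2t$, and $\bar\Phi(z)e^{z^2/2}$ is decreasing. Therefore
$$\Psi(r_0)\le\bar\Phi\Big(t\sqrt{2/(1+r_0)}\Big)\le q\exp\Big(-\frac{t^2}2\cdot\frac{1-r_0}{1+r_0}\Big)\le qe^{-t^2\sigma^2/8}.$$
So $\operatorname{Var}\Lambda\le C\ln m/\sqrt m+2e^{-(\ln\ln m)^2/5}$, which is smaller than any fixed power of $1/\ln m$ for large $m$. Substitute this and $e^{-qm}=\gamma(A)+O(1/m)$ into (4). ∎

*Proof of Theorem 3.5.* Take $m=K-1$ and $\bar\Phi(t)=(\ln2)/m$, so that $\gamma(A_W(t))=\frac12+o(1)$. If the polytopes of $W$ and $W'$ are within distance $\delta$, their intersection has measure at least $(1-\delta)/2-o(1)$. Lemma A.10 then forces
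$$j(W,W')\ge j_0=\big(\log_2(2-2\delta)-o(1)\big)m.$$
For fixed $W$ and random $W'$, Lemma A.9 bounds the probability of this event by $2^mp_0^{j_0}$. A maximal family of these polytopes with pairwise distances greater than $\delta$ covers all of them. It therefore has at least $2^{-m}p_0^{-j_0}$ members. ∎

*Proof of Corollary 3.6.* We use two results of Benedek and Itai (1991) on learning under a fixed distribution, to error $\epsilon$ with probability $2/3$. If the class has an $\epsilon/2$-cover of size $M$, then $O(\ln(3M)/\epsilon)$ examples suffice. If it has $M$ members with pairwise distances greater than $2\epsilon$, then $\log_2(2M/3)$ examples are necessary.

Composing the cover of Theorem 3.4 with the $2^K$ maps $\chi$ gives a cover of $\mathcal M_K$, and Theorem 3.5 gives a separated subset of $\mathcal P_K$. By Lemma 3.1, both bounds pass to all four classes. ∎

### A.5 The lower bound on the capacity

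The last lemma is a form of the width estimate of Garnaev and Gluskin (1984). We include a short proof, using an iteration from Candès and Tao (2005).

**Lemma A.11.** *Let $X$ be an $n'\times d$ standard Gaussian matrix with $d\le n'\le m^2d$. With probability at least $1-2e^{-cd}$, every $u\in\mathbb R^{n'}$ has a $v\in\mathbb R^d$ with*
$$\|Xv-u\|_\infty\le\omega|u|,\qquad\text{where }\omega=C\sqrt{(\ln m)/d}.$$

*Proof.* Let $s=\lfloor c_0d/\ln m\rfloor$ for a small absolute constant $c_0$. The singular values of any fixed $2s$ rows of $X$ lie within $\sqrt{2s}+\sqrt d/10$ of $\sqrt d$, except with probability $2e^{-d/200}$ (Davidson and Szarek, 2001). There are at most $e^{d/400}$ choices of rows. So with the stated probability, every $2s\times2s$ principal submatrix of $B=I-XX^\top/d$ has operator norm at most $1/2$.

For a vector $z$, let $[z]$ retain its $s$ entries of largest absolute value and set the others to zero. Then $\|z-[z]\|_\infty\le|[z]|/\sqrt s$. Put $u_0=[u]$ and $u_{i+1}=[Bu_i]$. The bound on submatrices gives $|u_{i+1}|\le|u_i|/2$. With $v=X^\top\sum_iu_i/d$, we have
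$$u-Xv=(u-u_0)+\sum_{i\ge0}(Bu_i-u_{i+1}).$$
The right side has maximum norm at most $\sum_i|u_i|/\sqrt s\le2|u|/\sqrt s$. ∎

*Proof of Theorem 3.2, part 2.* It suffices to treat $\mathcal P_K$ with $N=\lfloor(\frac12-\epsilon)Kd\log_2\ln K\rfloor$. Put $m=\lfloor K-K/\ln K\rfloor$ and $n=\lceil(1+\epsilon)N/2\rceil$. For large $K$,
$$2n\le\left(\tfrac12-\tfrac\epsilon3\right)md\log_2\ln m. \tag{5}$$
By Hoeffding's inequality, each label occurs at most $n$ times, except with probability $2e^{-\epsilon^2N/2}$. After adding independent points, we may assume that there are exactly $n$ points of each label. Let $X$ be the $2n\times d$ matrix of inputs. We must cover the positive points by at most $K-1$ closed halfspaces that contain no negative point.

*Step 1: a fit with a margin is not too unlikely.* Define $t$ by $\bar\Phi(t)=(\ln2)/m$, and put $\kappa=1/\ln m$. Since $t\kappa\to0$, we have $\bar\Phi(t-2\kappa)=(1+o(1))(\ln2)/m$. Say that a frame $W$ *separates* $X$ if all negative points lie in $A_W(t-2\kappa)$ and all positive points lie outside $A_W(t)$. For a single point these conditions have probabilities $a_-$ and $a_+$, both equal to $\frac12+o(1)$.

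Let $F(X)$ be the probability that a uniformly random frame separates $X$. Then $\mathbb EF=(a_-a_+)^n$, and
$$\frac{\mathbb EF^2}{(\mathbb EF)^2}=\mathbb E_{W,W'}\left[\Big(1+\frac{C_-}{a_-^2}\Big)^n\Big(1+\frac{C_+}{a_+^2}\Big)^n\right].$$
Here $C_-$ and $C_+$ are the covariances between the indicators of $A_W$ and $A_{W'}$, at the thresholds $t-2\kappa$ and $t$ respectively. Lemma A.10, together with the inequality $1+\theta(e^z-1)\le e^{\theta z}$ for $\theta\ge1$ and $z\ge0$, gives
$$1+C_\pm/a_\pm^2\le2^{(1+o(1))j/m}\exp\big(5(\ln m)^{-8}\big),\qquad j=j(W,W').$$
By Lemma A.9,
$$\frac{\mathbb EF^2}{(\mathbb EF)^2}\le\exp\big(10n(\ln m)^{-8}\big)\Big(1+p_0\,2^{(1+o(1))2n/m}\Big)^m.$$
By (5), the last factor is at most $2^m$ for large $m$. So the ratio is at most $e^{\nu md}$, where $\nu=(\ln m)^{-7}$. By the Cauchy–Schwarz inequality, the set $\mathcal A$ of matrices that are separated by some frame has Gaussian measure at least $e^{-\nu md}$.

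*Step 2: a typical sample is close to $\mathcal A$.* Gaussian concentration (Maurey, 1991) states that
$$\Pr\big(\operatorname{dist}(X,\mathcal A)\ge r\big)\le e^{-r^2/4}/\gamma(\mathcal A),$$
where distance is measured in the Frobenius norm. Thus, except with probability $e^{-\nu md}$, we can write $X=X'+E$, where some frame $W$ separates $X'$ and
$$\sum_k|Ew_k|^2\le\|E\|_F^2\le8\nu md. \tag{6}$$

We need two further properties of $X$. The first is the conclusion of Lemma A.11. The second is that every halfspace $\{w\cdot x\ge t-\kappa\}$ with $|w|=1$ contains at most $Cd\ln m$ rows of $X$. These halfspaces have measure at most $1/m$, and they have at most $m^{Cd}$ traces on $32n$ points. So Lemma A.2 with $T=16$ gives the second property, except with probability $e^{-d}$. Both properties hold simultaneously for all vectors, so they apply to $W$ and $E$ even though these depend on $X$.

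*Step 3: an exact fit.* Call $k$ *good* if $\omega|Ew_k|<\kappa$. For a good $k$, apply Lemma A.11 to $u=-Ew_k$. This gives $v_k$ with
$$\|X(w_k+v_k)-X'w_k\|_\infty<\kappa.$$
The halfspace $\{(w_k+v_k)\cdot x\ge t-\kappa\}$ therefore contains no negative point of $X$. It contains every positive point $x_i$ whose counterpart $x_i'$ in $X'$ satisfies $w_k\cdot x'_i>t$. We include these halfspaces for all good $k$.

By (6), the number of indices that are not good is at most $8\nu md\,\omega^2/\kappa^2\le C\nu m\ln^3m$. A positive point $x_i$ that is still uncovered has $w_k\cdot x'_i>t$ for one of these indices $k$. Then either $|(Ew_k)_i|>\kappa$ or $w_k\cdot x_i\ge t-\kappa$. By (6), the first case applies to at most $8\nu md/\kappa^2$ points in total. The second applies to at most $Cd\ln m$ points for each such $k$. So at most $C\nu md\ln^4m$ positive points remain uncovered.

Split the remaining points into groups of size $\lfloor1/(5\omega^2)\rfloor$, the last of which may be smaller. Applied to the indicator vector of a group, Lemma A.11 gives a $v$ such that $\{v\cdot x\ge\frac12\}$ contains that group and no other sample point. This takes at most $1+C\nu m\ln^5m$ additional halfspaces. The total number of halfspaces is at most
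$$m+1+\frac{Cm}{\ln^2m}\le K-1$$
for large $K$. They cover all positive points and no negative point, and the failure probabilities sum to at most $e^{-cd}$. ∎
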